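# Large loads and fine meshes in non-monotone variational inequalities with a gradient constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar variational inequalities with the constraint $|\nabla u|\leqslant1$, zero boundary values, strongly monotone diffusion and Lipschitz lower-order terms of arbitrary size. A load bounded below by a large constant makes the problem and its linear finite element approximations uniquely solvable. The threshold depends on the mesh only through its minimal angle. For a load $tf$ with $f\geqslant0$, a uniqueness threshold for $t$ that is uniform over the operators with any given structure constants exists if and only if every disc in the domain is crossed by a shortest path from a loaded point to the boundary, for a set of such points of positive measure. Mesh refinement cannot play the role of the load: we construct a linear, uniquely solvable problem with at least two discrete solutions on all sufficiently fine meshes of a standard uniform family.

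## 1. Variational inequality with a non-monotone diffusion-convection operator

$$u\in K:\quad \langle Pu,v-u\rangle\geqslant(f,v-u)\quad\forall v\in K,\qquad K=\{v\in H_0^1(\Omega):|\nabla v|\leqslant1\},\tag{1}$$

$$\langle Pu,v\rangle=\int_\Omega A(x,u,\nabla u)\cdot\nabla v\,dx+\int_\Omega B(x,u,\nabla u)\,v\,dx .$$

The domain $\Omega\subset\mathbb R^2$ is bounded, connected and Lipschitz, and $f\in L_2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L_2(\Omega)$, and we extend functions by zero outside $\Omega$. Put $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega)$ and $R=\max d$. Then $|v|\leqslant d\leqslant R$ for $v\in K$.

**Assumptions.** $A$ and $B$ are Carathéodory functions, and for $|s|,|s'|\leqslant R$ and $|p|,|q|\leqslant1$

$$\begin{cases}|A(x,s,p)|\leqslant M_1,\qquad |B(x,s,p)|\leqslant M_0,\\ (A(x,s,p)-A(x,s,q))\cdot(p-q)\geqslant\sigma|p-q|^2,\quad\sigma>0,\\ |A(x,s,p)-A(x,s',p)|\leqslant\beta_0|s-s'|,\\ |B(x,s,p)-B(x,s',q)|\leqslant\beta_1|s-s'|+\beta_2|p-q|.\end{cases}\tag{2}$$

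We call $\sigma,M_0,M_1,\beta_0,\beta_1,\beta_2$ the *constants of* $P$. Taking $q=-p$ with $|p|=1$ shows that $\sigma\leqslant M_1$. By Young's inequality, for $u,v\in K$

$$\langle Pv-Pu,v-u\rangle\geqslant\frac\sigma2\|\nabla(v-u)\|^2-\kappa\|v-u\|^2,\qquad \kappa=\beta_1+\frac{(\beta_0+\beta_2)^2}{2\sigma}.\tag{3}$$

We assume $\kappa>0$, since otherwise $P$ is strongly monotone.

Both operators of Lapin [1] belong to this class:

1. $A=a(x)g_1(p)$ and $B=b(x)g_2(s,p)$;
2. $A=a(s)g_1(p)$ and $B=0$, provided that $a$ is positive and Lipschitz.

For the first operator, uniqueness and the convergence of iterative methods are obtained in [1] (see also [2]) under the smallness condition $\sigma>\beta_1c_f^2+\beta_2c_f$, where $c_f$ is the Friedrichs constant. This condition does not involve the load. It is violated in the experiment of [1] with convection coefficient $10$.

A large load, however, presses $\nabla u$ against the curved boundary of the unit disc, and the reaction of the constraint should stiffen the problem. This leads to the question of the paper.

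**Which loads, when made large, can replace the smallness condition?**

Theorems 1 and 2 answer it for nonnegative loads. Theorem 3 shows that a fine mesh is no such replacement, even when the continuous problem obeys the maximum principle.

**Earlier results.** Gradient constraints are surveyed in [3]. Existence is known without monotonicity; in [4] it is proved for general linear operators, while uniqueness there requires strict positivity of the bilinear form. For the continuous problem, truncation arguments give uniqueness if the lower-order term is nondecreasing in $u$ [5]. For finite element approximations of non-monotone *equations*, fine meshes restore uniqueness: see [6] for linear problems, and [7], [8] for quasilinear ones under angle conditions. I am not aware of earlier uniqueness results for (1) that rest on the size of the load.

Several ideas below are classical. Curvature of a constraint can stand in for strong convexity of a functional [9]. The test function in Theorem 1 is a discrete variant of Picone's, which also underlies the Brezis–Oswald uniqueness theorem [10]. Multipliers in $L_\infty(\Omega)^*$ are used for gradient constraints in [3], [4].

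## 2. Approximation of the variational inequality

When $\Omega$ is a polygon, we consider conforming triangulations $\{e\}$ with diameters $h_e\leqslant h$ and all angles at least $\vartheta>0$. We use the following notation:

- $V_h\subset H_0^1(\Omega)$ is the space of continuous piecewise linear functions, and $K_h=K\cap V_h$;
- $I_h$ is the nodal interpolation operator;
- $f_h$ is the function of the mean values of $f$ over the elements.

The discrete problem is

$$u\in K_h:\quad\langle Pu,v-u\rangle\geqslant(f_h,v-u)\quad\forall v\in K_h.\tag{4}$$

In [1] the coefficients $a(x)$ and $b(x)$ are averaged as well. This gives an operator with the same constants, so that scheme is covered too.

**The value $h=0$ denotes problem (1).** In this case $\Omega$ need not be a polygon, $V_0$ is the space of Lipschitz functions vanishing outside $\Omega$, $K_h=K$, $I_h$ is the identity and $f_h=f$.

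Problem (4) has a solution for every $h\geqslant0$. Indeed, by (3) the inequality with the operator $v\mapsto Pv+\kappa v$ and the load $f_h+\kappa z$ has a unique solution, which depends continuously on $z\in L_2(\Omega)$. Schauder's theorem applies because $K_h$ is convex and compact in $L_2(\Omega)$.

**Iterative method.** Given $u^0\in K_h$, find $u^{k+1}\in K_h$ such that for all $v\in K_h$

$$\int_\Omega A(x,u^k,\nabla u^{k+1})\cdot\nabla(v-u^{k+1})\,dx\geqslant\big(f_h-B(x,u^k,\nabla u^k),\,v-u^{k+1}\big).\tag{5}$$

Each step is a strongly monotone problem without convection. For the two operators listed above it is of the type treated in [1].

We say that (4) is **stably solvable** if the following three properties hold.

1. It has exactly one solution $u$.
2. If $F\in H^{-1}(\Omega)$ and $\tilde u$ is any solution with $f_h$ replaced by $f_h+F$, then $\|\nabla(\tilde u-u)\|\leqslant4\sigma^{-1}\|F\|_{H^{-1}}$.
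3. For every $u^0\in K_h$, method (5) satisfies
$$\|\nabla(u^k-u)\|\leqslant 2^{-k}\max\{1,c_f\sqrt{50\kappa/\sigma}\}\,\|\nabla(u^0-u)\|.$$

## 3. Unique solvability under a large load

**Theorem 1.** *There is a constant $c$, depending only on $\vartheta$ and absolute for $h=0$, with the following property. If $P$ satisfies (2) and*

$$\operatorname*{ess\,inf}_\Omega f\geqslant M_0+\frac{2M_1}{R}+c\,\frac{M_1}{\sigma}R\kappa,\tag{6}$$

*then problem (4) is stably solvable for every $h\geqslant0$.*

**Remark 1.** The linear growth of the threshold in $\beta_1$ is optimal. Let $Pu=-\Delta u-\beta u$ and let $f$ be constant. Theorem 1 gives uniqueness for $f\geqslant C(\Omega)(1+\beta)$. On the other hand, (1) is the stationarity condition on $K$ for

$$J(v)=\tfrac12\|\nabla v\|^2-\tfrac\beta2\|v\|^2-(f,v),\qquad J(v)/\beta=-\tfrac12\|v\|^2+O\big((1+|f|)/\beta\big).$$

The norm $\|v\|$ attains its maximum on the $L_2$-compact set $K$ only at $\pm d$. Hence, if $1+|f|\leqslant c(\Omega)\beta$ with small $c(\Omega)>0$, the minimizers of $J$ on $K\cap\{\int v\geqslant0\}$ and on $K\cap\{\int v\leqslant0\}$ lie off the hyperplane $\int v=0$. They are two different solutions of (1).

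The load need not act everywhere. For an open disc $D\subset\Omega$, let $Z(D)$ be the set of $x\in\Omega$ such that some shortest segment from $x$ to $\partial\Omega$ meets $D$. This segment is unique for almost every $x$, and $D\subset Z(D)$. Consider the condition

$$\int_{Z(D)}f\,dx>0\quad\text{for every open disc }D\subset\Omega.\tag{7}$$

**Theorem 2.** *Let $f\in L_2(\Omega)$ and $f\geqslant0$.*

*(a) Suppose that (7) holds. Then for every choice of the constants in (2) and of $\vartheta$ there are $t_0,h_0>0$ such that problem (4) with the load $tf$ is stably solvable for all $t\geqslant t_0$, all $0\leqslant h\leqslant h_0$ and all operators $P$ with these constants.*

*(b) Suppose that (7) fails. Then the constants in (2) can be fixed so that, for every $t>0$, problem (1) with the load $tf$ has at least two solutions for some affine operator $P$ with these constants.*

The operator in (b) depends on $t$ and is not of the two special forms of Section 1. Thus (7) characterizes the existence of a threshold that is uniform over the class (2).

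**Remark 2.** In a square, (7) holds if $f>0$ in an arbitrarily thin neighbourhood of the diagonals. So a load on a set of arbitrarily small area controls non-monotone terms acting in the whole domain. Condition (7) fails if $f$ vanishes near a single interior point of a diagonal.

**Remark 3.** As $t\to\infty$, problem (1) formally becomes the maximization of $(f,v)$ over $K$. This is the table problem for sandpiles [11], [12], and (7) says that its transport density has full support. Uniqueness in the limit problem does not imply (7). Let $\Omega$ be the unit disc and $f$ the indicator function of a half-disc. Every maximizer has $v(0)=1$ and therefore equals $d$, but (7) fails.

Theorems 1 and 2(a) are deduced from the general statements of the next section.

## 4. The multiplier and a general solvability result

Fix $h\geqslant0$ and any solution $u$ of (4), and put $N(v)=(f_h,v)-\langle Pu,v\rangle$.

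**Lemma 1.** *There is a positive linear functional $\mu$ on $L_\infty(\Omega)$ such that*

$$N(v)=\mu(\nabla u\cdot\nabla v)\quad\forall v\in V_h,\qquad \mu(\chi|\nabla u|^2)=\mu(\chi)\quad\forall\chi\in L_\infty(\Omega),\tag{8}$$

$$-N(v-u)\geqslant\tfrac12\,\mu(|\nabla(v-u)|^2)\quad\forall v\in K_h.\tag{9}$$

*Proof.* The function $u$ maximizes $N$ on $V_h$ under the constraint $|\nabla v|^2-1\leqslant0$. The constraint map is convex with values in $L_\infty(\Omega)$, and its value at $v=0$ is an interior point of the negative cone. By the Lagrange multiplier theorem for convex programs under Slater's condition [13, §8.3], there is $\mu\geqslant0$ such that $\mu(1-|\nabla u|^2)=0$ and $u$ minimizes $\frac12\mu(|\nabla v|^2)-N(v)$ over $V_h$.

Differentiation gives the first identity in (8). The second follows from
$$|\mu(\chi(1-|\nabla u|^2))|\leqslant\|\chi\|_{L_\infty}\,\mu(1-|\nabla u|^2)=0.$$
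Finally, for $v\in K_h$ and $w=v-u$,
$$2N(w)+\mu(|\nabla w|^2)=\mu(|\nabla v|^2)-\mu(1)\leqslant0.\qquad\square$$

Define
$$E(w)=\sigma\|\nabla w\|^2+\mu(|\nabla w|^2),\qquad\varepsilon=\frac1{50\kappa}.$$

**Lemma 2.** *Problem (4) is stably solvable if*

$$\|w\|^2\leqslant\varepsilon E(w)\quad\forall w\in V_h.\tag{10}$$

*Proof.* Let $v\in K_h$ and $w=v-u$. By (3), (9) and (10),

$$\langle Pv,w\rangle-(f_h,w)=\langle Pv-Pu,w\rangle-N(w)\geqslant\tfrac12E(w)-\kappa\|w\|^2\geqslant\tfrac\sigma4\|\nabla w\|^2 .$$

If $v$ is a solution for the load $f_h+F$, the left-hand side is at most $\langle F,w\rangle$. This proves property 2, and the choice $F=0$ proves property 1.

Now put $z^k=u^k-u$ and take $v=u$ in (5). By (2) and (9),

$$\tfrac12E(z^{k+1})\leqslant\beta_0\|z^k\|\,\|\nabla z^{k+1}\|+\big(\beta_1\|z^k\|+\beta_2\|\nabla z^k\|\big)\|z^{k+1}\|.$$

The norm $|z|_*=\max\{\sigma^{1/2}\|\nabla z\|,\ \varepsilon^{-1/2}\|z\|\}$ satisfies $|z|_*^2\leqslant E(z)$ by (10). Therefore

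$$|z^{k+1}|_*\leqslant2\Big(\beta_1\varepsilon+(\beta_0+\beta_2)\sqrt{\varepsilon/\sigma}\Big)|z^k|_*\leqslant2\Big(\frac1{50}+\frac15\Big)|z^k|_*\leqslant\frac12|z^k|_* .$$

Property 3 follows from the Friedrichs inequality. $\square$

The next lemma will give (10). It uses no discrete maximum principle. For $h>0$ fix $c_1=c_1(\vartheta)\geqslant1$ such that

- $h_e\leqslant c_1R$, which is possible because the disc inscribed in $e$ lies in $\Omega$;
- $|\nabla I_h\psi|\leqslant c_1\operatorname{Lip}(\psi|_e)$ on $e$ for every Lipschitz function $\psi$.

For $h=0$ take $c_1=1$. Put $c_2=c_1(3+c_1)$.

**Lemma 3.** *Let $0\leqslant\chi\in V_0$. Put $g=|\nabla\chi|$ if $h=0$, and $g|_e=\operatorname{ess\,sup}_e|\nabla\chi|$ if $h>0$. Then the function $v=I_h((2R-u)\chi)\in V_h$ satisfies*

$$v\geqslant R\,I_h\chi,\qquad|\nabla v+\chi\nabla u|\leqslant c_2Rg,\tag{11}$$

$$\mu(\chi)+N(v)\leqslant c_2R\,\mu(g).\tag{12}$$

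*Proof.* The first inequality holds because $R\leqslant2R-u\leqslant3R$. For $h=0$ the second follows from the product rule. For $h>0$ and $y\in e$, write

$$(2R-u)\chi=\chi(y)(2R-u)+(2R-u)(\chi-\chi(y)).$$

On $e$ the first term is affine, and the second has Lipschitz constant at most $(3R+h_e)g$. This gives (11) at the point $y$.

Consequently $\nabla u\cdot\nabla v\leqslant-\chi|\nabla u|^2+c_2Rg$ almost everywhere. Applying $\mu$ and using (8), we get (12). $\square$

## 5. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We apply Lemma 3 with $\chi=w^2$, where $w\in V_h$. On an element we have $\max_e|w|\leqslant|w|+h_e|\nabla w|$. Hence, for all $h\geqslant0$,
$$g\leqslant2|w||\nabla w|+2c_1R|\nabla w|^2,$$
and therefore
$$c_2Rg\leqslant w^2+c_3R^2|\nabla w|^2,\qquad c_3=c_2^2+2c_1c_2 .$$
The terms $\mu(w^2)$ in (12) cancel, and we obtain

$$N(v)\leqslant c_3R^2\mu(|\nabla w|^2).$$

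By convexity $I_h(w^2)\geqslant w^2$. So (11) gives $v\geqslant Rw^2$ and $|\nabla v|\leqslant2w^2+c_3R^2|\nabla w|^2$. Let $f_*=\operatorname{ess\,inf}f$. Since $f_h\geqslant f_*\geqslant M_0$,

$$N(v)\geqslant(f_*-M_0)R\|w\|^2-2M_1\|w\|^2-c_3R^2M_1\|\nabla w\|^2 .$$

Combining the two bounds and using $M_1\geqslant\sigma$, we find

$$\Big(f_*-M_0-\frac{2M_1}R\Big)\|w\|^2\leqslant c_3R\,\frac{M_1}\sigma E(w).$$

Thus (6) with $c=50c_3$ implies (10), and Lemma 2 applies. $\square$

**Proof of Theorem 2(a).** Now the load is $tf$, with $t\geqslant1$, and $h\leqslant1$. The constants $C$ may depend on $\Omega$, $f$, $\vartheta$, the constants in (2) and the discs chosen below. They do not depend on $t$, $h$, $u$, $w$ or the particular operator $P$. For $v\in V_0$ we have

$$|\langle Pu,v\rangle|\leqslant C\|\nabla v\|_{L_1},\qquad|(f_h-f,v)|\leqslant h\|f\|_{L_1}\|\nabla v\|_{L_\infty}.\tag{13}$$

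Since $f_h\geqslant0$ and $u\leqslant d$, it follows from (8) and (13) that

$$\mu(1)=N(u)\leqslant t(f,d)+Cht+C\leqslant Ct.\tag{14}$$

*Step 1: the multiplier is large on every disc.* Let $D\subset\Omega$ be an open disc and $D'$ the concentric open disc of half the radius. Put

$$\psi_0(x)=\inf_\Gamma\int_\Gamma(1+\mathbf 1_{D'})\,ds,$$

where $\Gamma$ runs over the polygonal paths from $x$ to $\mathbb R^2\setminus\Omega$. Then $d\leqslant\psi_0\leqslant2d$ and $|\nabla\psi_0|\leqslant1+\mathbf 1_{D'}$ almost everywhere.

Suppose that $x\in Z(D')$ has a unique shortest segment. Paths from $x$ whose lengths tend to $d(x)$ converge uniformly to this segment. By Fatou's lemma, the lengths of their parts inside $D'$ have a positive lower limit. Hence $\psi_0(x)>d(x)$, and (7) gives $(f,\psi_0-d)>0$.

Mollifying $(\psi_0-4\eta)^+$ at a small scale $\eta$, we obtain $\psi\in C_0^\infty(\Omega)$ with

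$$|\nabla\psi|\leqslant1+\mathbf 1_D,\qquad 2\gamma_D:=(f,\psi-d)>0.$$

We have $\|I_h\psi-\psi\|_{W^{1,\infty}}\leqslant Ch$. So (8) and (13) give

$$t(f,\psi)-Cht-C\leqslant N(I_h\psi)\leqslant(1+Ch)\mu(1)+\mu(\mathbf 1_D).$$

By (14), $\mu(\mathbf 1_D)\geqslant t(2\gamma_D-Ch)-C$. This is at least $\gamma_Dt$ for small $h$ and large $t$.

The complement of a bounded Lipschitz domain has finitely many components, each with interior points. Fix $\delta>0$ such that all of them have diameter greater than $2\delta$, and such that $8\pi^2\delta^2\leqslant\sigma\varepsilon/2$. Let $D_x$ be the open disc with centre $x$ and radius $\delta$.

Each $D_x\subset\Omega$ contains a disc of radius $\delta/2$ centred on the lattice $(\delta/2)\mathbb Z^2$, and only finitely many such discs lie in $\Omega$. Hence there are $\gamma,h_0,t_1>0$ such that

$$\mu(\mathbf 1_{D_x})\geqslant\gamma t\quad\text{whenever }D_x\subset\Omega,\ h\leqslant h_0,\ t\geqslant t_1.\tag{15}$$

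*Step 2: a function of bounded energy nearly vanishes somewhere on every circle.* Let $w\in V_h$ and $m(x)=\min_{\partial D_x}|w|$. Suppose that $m(x)>0$. Then $\partial D_x\subset\Omega$, and by the choice of $\delta$ also $D_x\subset\Omega$. Define

$$\chi=m(x)\ \text{ in }D_x,\qquad\chi=\min\{|w|,m(x)\}\ \text{ outside }D_x.$$

Then $\chi\in V_0$ and $|\nabla\chi|\leqslant|\nabla w|$, so $g\leqslant|\nabla w|$ in Lemma 3. The function $v$ of that lemma is nonnegative. By (13), (11) and the Friedrichs inequality in $L_1$,

$$-N(v)\leqslant\langle Pu,v\rangle\leqslant C\|\nabla v\|_{L_1}\leqslant C(\|\chi\|_{L_1}+\|g\|_{L_1})\leqslant C\|\nabla w\| .$$

Now (15), (12), the Cauchy–Schwarz inequality for $\mu$ and (14) give

$$\gamma t\,m(x)\leqslant\mu(\chi)\leqslant C\mu(1)^{1/2}\mu(|\nabla w|^2)^{1/2}+C\|\nabla w\|\leqslant C\,t^{1/2}E(w)^{1/2}.$$

Since $m$ vanishes outside $\Omega$, we conclude that

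$$\int_{\mathbb R^2}m(x)^2\,dx\leqslant\frac Ct\,E(w).\tag{16}$$

*Step 3: averaging over circles.* For almost every $x$,
$$\max_{\partial D_x}|w|\leqslant m(x)+\int_{\partial D_x}|\nabla w|\,ds.$$
Therefore

$$\frac1{2\pi\delta}\int_{\partial D_x}w^2\,ds\leqslant2m(x)^2+8\pi^2\delta^2\cdot\frac1{2\pi\delta}\int_{\partial D_x}|\nabla w|^2\,ds .$$

Integrating over $x\in\mathbb R^2$ and using (16), we obtain

$$\|w\|^2\leqslant\Big(\frac Ct+\frac\varepsilon2\Big)E(w).$$

Thus (10) holds for $t\geqslant t_0=\max\{1,t_1,2C/\varepsilon\}$, and Lemma 2 applies. $\square$

**Proof of Theorem 2(b).** Let $f=0$ almost everywhere on $Z(D)$, and let $D'$ be as in Step 1. Fix $0\neq\varphi\in C_0^\infty(D')$ and a number $\beta>\|\nabla\varphi\|^2/\|\varphi\|^2$. For $0<\eta<1$ put

$$u_\eta(x)=\inf_\Gamma\int_\Gamma(1-\eta\mathbf 1_{D'})\,ds,$$

with the same paths as before. Then $u_\eta\in K$, and $|\nabla u_\eta|\leqslant1-\eta$ in $D'$.

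If $x\in\Omega\setminus Z(D)$, then
$$\min_{y\in\overline{D'}}\big(|x-y|+d(y)\big)>d(x).$$
So every path from $x$ that meets $D'$ is longer than $d(x)$ by a fixed amount, and $u_\eta(x)=d(x)$ for all small $\eta$. By dominated convergence, for fixed $t$,

$$\tilde f:=tf\,\mathbf 1_{\{u_\eta<d\}}\to0\quad\text{in }L_2(\Omega)\text{ as }\eta\to0 .$$

By the planar Sobolev inequality, $|(\tilde f,v)|\leqslant C\|\tilde f\|\,\|\nabla v\|_{L_1}$ for $v\in V_0$. Choose $\eta$ so that $C\|\tilde f\|\leqslant1$. The Hahn–Banach theorem gives a vector field $G$ with $|G|\leqslant1$ and $(\tilde f,v)=\int G\cdot\nabla v\,dx$. Define

$$A=p-\nabla u_\eta(x)+G(x),\qquad B=-\beta\,(s-u_\eta(x)).$$

Conditions (2) hold with $\sigma=1$, $M_1=3$, $M_0=2\beta R$, $\beta_1=\beta$ and $\beta_0=\beta_2=0$. These constants do not depend on $t$.

Problem (1) with the load $tf$ is the stationarity condition on $K$ for

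$$J(v)=\tfrac12\|\nabla(v-u_\eta)\|^2-\tfrac\beta2\|v-u_\eta\|^2-t\int_{\{u_\eta=d\}}f\,(v-d)\,dx .$$

The function $u_\eta$ is a solution, because $f\geqslant0$ and $v\leqslant d$ for $v\in K$. Moreover $J(u_\eta)=0$.

For small $\tau>0$ we have $u_\eta+\tau\varphi\in K$. Since $f=0$ in $D$,
$$J(u_\eta+\tau\varphi)=\tfrac{\tau^2}2\big(\|\nabla\varphi\|^2-\beta\|\varphi\|^2\big)<0.$$
The minimum of $J$ on $K$ is attained, and a minimizer is a second solution. $\square$

## 6. Another way out: refinement of the mesh

For pure convection the continuous problem is uniquely solvable under every load. By analogy with [6]–[8], one might expect that (4) is then uniquely solvable for small $h$. This is false. The reason is locking: in a region where the constraint is active, it can leave the discrete solution only affine degrees of freedom.

Let $\Omega=(-31,31)^2$ and $Q=(-1,1)^2$. We use the square grid with step $1/n$, $n\in\mathbb N$, and cut every cell by its diagonal parallel to $(1,-1)$. Thus $h=\sqrt2/n$. Consider

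$$\langle Pu,v\rangle=\int_\Omega a\,\nabla u\cdot\nabla v\,dx+\int_\Omega b\,(\partial_1u-\partial_2u)\,v\,dx,\qquad b=-\beta\operatorname{sign}(x_1)\mathbf 1_Q .\tag{17}$$

This operator has the first of the two forms of Section 1.

**Theorem 3.** *There are a piecewise constant coefficient $a\geqslant1/2$, a bounded load $f\geqslant0$ and numbers $\beta_*$ and $n_0$ such that, for every $\beta>\beta_*$:*

*(a) problem (1) with the operator (17) has exactly one solution, for this and for every other load in $L_2(\Omega)$;*

*(b) problem (4) with the load $f$ has at least two solutions for every $n\geqslant n_0$.*

**Construction of the data.** Put $\tau=(|x|-1)/30$ and define three functions of $x\in[-31,31]$:

| | $x<-1$ | $-1\leqslant x\leqslant1$ | $x>1$ |
|---|---|---|---|
| $\alpha$ | $30$ | $1$ | $30$ |
| $\phi$ | $1-\tau$ | $x+2$ | $3+\tau-4\tau^2$ |
| $\zeta$ | $1-\tau^2$ | $1$ | $1-\tau^2$ |

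The functions $\phi$ and $\zeta$ are continuous, nonnegative and vanish at $\pm31$. The products $\alpha\phi'$ and $\alpha\zeta'$ are Lipschitz and nonincreasing. Let

$$U=\frac{\phi(x_1)\zeta(x_2)+\zeta(x_1)\phi(x_2)}{\sqrt2},\qquad\tilde a=\alpha(x_1)\alpha(x_2),$$

$$a=\tilde a-\tfrac12\mathbf 1_Q,\qquad f=-\operatorname{div}(\tilde a\nabla U).$$

Then $f\geqslant0$, and $f$ is a polynomial on each of the nine rectangles cut out by the lines $x_i=\pm1$. The coefficients $a$ and $b$ are constant on the elements.

In $Q$ we have $\nabla U=\nu:=(1,1)/\sqrt2$. Everywhere $|\partial_iU|\leqslant1/\sqrt2$, and for $|x_i|>1$
$$|\partial_iU|\leqslant\frac{7/30+4\cdot2/30}{\sqrt2}=\frac1{2\sqrt2}.$$
Hence $|\nabla U|^2\leqslant5/8$ outside $Q$.

For a unit vector $\xi$ put
$$W_h(\xi)=\{w\in V_h:\ w\text{ is affine on }Q,\ \ \xi\cdot\nabla w=0\text{ in }Q\}.$$
In this section the constants $C$ are absolute.

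**Lemma 4.** *Let $|\xi-\nu|\leqslant1/2$. Let $r$ be a linear functional on $V_h$ that vanishes on $W_h(\xi)$ and satisfies $|r(v)|\leqslant\eta\|\nabla v\|$. Then*

$$r(v)=\int_Qm\,\xi\cdot\nabla v\,dx\quad\forall v\in V_h,\qquad\text{with }\|m\|_{L_\infty(Q)}\leqslant C\eta/h .$$

*Proof.* The jump of $\nabla v$ across an edge is normal to that edge. Up to sign, the unit normals are $(1,0)$, $(0,1)$ and $\nu$, and their scalar products with $\xi$ exceed $1/5$. So the jumps of $\nabla v$ are controlled by those of $\xi\cdot\nabla v$. The total variation of $\nabla v$ in $Q$ is therefore at most $Ch^{-1}\|\xi\cdot\nabla v\|_{L_1(Q)}$.

By the Sobolev–Poincaré inequality in $BV(Q)$, the same bound holds for the $L_2(Q)$-distance of $\nabla v$ from its mean value. The $\xi$-component of this mean is at most $\|\xi\cdot\nabla v\|_{L_1(Q)}$ in modulus. Hence there is an affine function $l$ with $\xi\cdot\nabla l=0$ and

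$$\|v-l\|_{H^1(Q)}\leqslant Ch^{-1}\|\xi\cdot\nabla v\|_{L_1(Q)} .$$

Extend $(v-l)|_Q$ to a function $z\in V_h$ with $\|\nabla z\|\leqslant C\|v-l\|_{H^1(Q)}$. To do so, reflect the nodal values in the sides of $Q$ and multiply them by a fixed cut-off function. This extension is bounded because on our mesh the gradient consists of horizontal and vertical difference quotients.

Then $v-z\in W_h(\xi)$, so
$$|r(v)|=|r(z)|\leqslant C\eta h^{-1}\|\xi\cdot\nabla v\|_{L_1(Q)}.$$
The Hahn–Banach theorem completes the proof. $\square$

**Proof of Theorem 3(a).** This is the standard truncation argument; compare [5]. Let $u_1,u_2$ be solutions and $w=u_1-u_2$, and suppose that $\max w>0$. For $0<s<\max w$ put $w_s=(w-s)^+$. The functions $u_1-w_s=\min\{u_1,u_2+s\}$ and $u_2+w_s=\max\{u_2,u_1-s\}$ belong to $K$. Testing with them gives $\langle Pw,w_s\rangle\leqslant0$.

Since $\nabla w=0$ almost everywhere on $\{w=\max w\}$, Hölder's inequality and the embedding $H_0^1\subset L_4$ yield

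$$\tfrac12\|\nabla w_s\|^2\leqslant C\beta\,|\{s<w<\max w\}|^{1/4}\,\|\nabla w_s\|^2 .$$

The measure on the right tends to zero as $s\uparrow\max w$, which is a contradiction. Hence $u_1\leqslant u_2$, and by symmetry $u_1=u_2$. $\square$

**Proof of Theorem 3(b).** We construct a discrete solution and show that its fixed point index is $-1$.

*Step 1: the residual of the interpolant.* Put $\rho(v)=(f_h,v)-\int\tilde a\,\nabla I_hU\cdot\nabla v\,dx$. We claim that

$$|\rho(v)|\leqslant Ch^{3/2}\|\nabla v\|\quad\forall v\in V_h.\tag{18}$$

This is the superconvergence estimate of Oganesyan and Rukhovets [14]; we include the argument. Since $f$ is smooth on each of the nine rectangles, $|(f_h-f,v)|\leqslant Ch^2\|\nabla v\|$. It remains to estimate $\int\tilde a\,\partial_i(U-I_hU)\,\partial_iv\,dx$, and by symmetry we may take $i=1$.

Two triangles with a common horizontal edge form a parallelogram centred at the midpoint of that edge. On this parallelogram $\partial_1v$ is constant, and $\partial_1I_hU$ equals the mean of $\partial_1U$ over the edge. There are two cases.

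- The edge does not lie on $x_2=\pm1$. Then $\tilde a$ is constant and $U$ is a polynomial on the parallelogram, so the mean of $\partial_1(U-I_hU)$ over it is $O(h^2)$.
- The edge lies on $x_2=\pm1$. These parallelograms have total area $O(h)$, and $|\partial_1(U-I_hU)|\leqslant Ch$ on them.

On triangles whose horizontal edge lies on $\partial\Omega$ we have $\partial_1v=0$. Summation gives (18).

*Step 2: a discrete solution.* Let $W=W_h(\nu)$, and define $y\in W$ by
$$\int a\nabla y\cdot\nabla w\,dx=\rho(w)\quad\forall w\in W.$$
By (18) and the inverse inequality, $\|\nabla y\|\leqslant Ch^{3/2}$ and $\|\nabla y\|_{L_\infty}\leqslant Ch^{1/2}$.

The mesh, $W$, $a$ and $\rho$ are invariant under the exchange of $x_1$ and $x_2$. Hence $y$ is invariant too, and so it is constant on $Q$. For small $h$ the function $u_h=I_hU+y$ therefore satisfies $\nabla u_h=\nu$ in $Q$ and $|\nabla u_h|\leqslant0.9$ outside $Q$.

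The functional

$$(f_h,v)-\int a\nabla u_h\cdot\nabla v\,dx-\frac12\int_Q\nu\cdot\nabla v\,dx=\rho(v)-\int a\nabla y\cdot\nabla v\,dx$$

vanishes on $W$ and has norm at most $Ch^{3/2}$. Lemma 4 represents it with $\|m\|_{L_\infty}\leqslant Ch^{1/2}$. Thus there is an absolute $n_0$ such that for $n\geqslant n_0$

$$(f_h,v)-\int a\nabla u_h\cdot\nabla v\,dx=\int_Q\mu_h\,\nu\cdot\nabla v\,dx\quad\forall v\in V_h,\qquad\tfrac14\leqslant\mu_h\leqslant\tfrac34 .\tag{19}$$

The right-hand side is nonpositive on $K_h-u_h$. Also $b(\partial_1u_h-\partial_2u_h)=0$. So $u_h$ solves (4) for every $\beta$.

*Step 3: the problem without convection near $u_h$.* Fix $n\geqslant n_0$. For $r\in V_h^*$ let $S(r)$ be the minimizer on $K_h$ of

$$J_r(v)=\tfrac12\int a|\nabla v|^2dx-(f_h,v)-r(v).$$

The map $S$ is continuous, and $S(0)=u_h$ by (19). We compute its derivative at $0$.

Put $\nu^\perp=(1,-1)/\sqrt2$. For $w\in W$ let $\ell(w)=\nu^\perp\cdot\nabla w|_Q$, and for $w$ near $0$ let

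$$\Phi(w)=w+\sqrt{1-\ell(w)^2}\;u_h .$$

In $Q$ the gradient of $\Phi(w)$ is the constant unit vector $\xi(w)=\ell(w)\nu^\perp+\sqrt{1-\ell(w)^2}\,\nu$. The derivative $\Phi'(w)$ is injective and takes values in $W_h(\xi(w))$. The dimensions agree, so it maps $W$ onto $W_h(\xi(w))$.

By (19), the function $J_0\circ\Phi$ has a critical point at $w=0$, with the positive definite Hessian

$$H(z,w)=\int a\nabla z\cdot\nabla w\,dx+\ell(z)\ell(w)\int_Q\mu_h\,dx .$$

By the implicit function theorem, for small $r$ the function $J_r\circ\Phi$ has a critical point $w_r$, which is smooth in $r$ and vanishes at $r=0$. Write $\xi_r=\xi(w_r)$. The functional

$$v\mapsto-J_r'(\Phi(w_r))v-\int_Q\mu_h\,\xi_r\cdot\nabla v\,dx$$

vanishes on $W_h(\xi_r)$, and by (19) it tends to zero as $r\to0$. By Lemma 4, for small $r$,
$$-J_r'(\Phi(w_r))v=\int_Q\mu^{(r)}\xi_r\cdot\nabla v\,dx\quad\text{with }\mu^{(r)}>0.$$
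Outside $Q$ the constraint remains strict. Hence $\Phi(w_r)\in K_h$ and $S(r)=\Phi(w_r)$.

So $S$ is smooth near $0$, and

$$S'(0)r\in W,\qquad H(S'(0)r,w)=r(w)\quad\forall w\in W.\tag{20}$$

*Step 4: the index.* Define $(\mathcal Cv)(w)=\int b(\partial_1v-\partial_2v)w\,dx$ and $T(v)=S(-\mathcal Cv)$. The fixed points of $T$ are exactly the solutions of (4). The map $T$ is continuous on $V_h$ and has bounded range, so the Brouwer degree of $I-T$ on a large ball equals $1$.

Since $\mathcal Cu_h=0$, the map $T$ is smooth near $u_h$. Its derivative $T'(u_h)=-S'(0)\mathcal C$ has range in $W$.

We have $\int_Qb\,dx=0$ and $\int_Qb\,(x_1-x_2)\,dx=-2\beta$. Therefore

$$(\mathcal Cz)(w)=-2\beta\,\ell(z)\ell(w)\quad\forall z,w\in W .$$

By (20), $T'(u_h)z=2\beta\,\ell(z)z_*$ for $z\in W$, where $z_*\in W$ is defined by $H(z_*,\cdot)=\ell$. Consequently

$$\det(I-T'(u_h))=1-2\beta\,\ell(z_*),\qquad\ell(z_*)=\max_{0\neq w\in W}\frac{\ell(w)^2}{H(w,w)} .$$

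The function $w=I_h\big((x_1-x_2)\zeta(x_1)\zeta(x_2)\big)$ belongs to $W$ and satisfies $\ell(w)=\sqrt2$ and $H(w,w)\leqslant C$. So $\ell(z_*)\geqslant c_0$ with an absolute constant $c_0>0$.

For $\beta>\beta_*=1/(2c_0)$ the determinant is negative. Then $u_h$ is an isolated fixed point of index $-1$. The total degree is $1$, so $T$ has another fixed point. $\square$

**Remark 4.** Theorem 3 concerns uniqueness on a fixed mesh and does not contradict convergence as $h\to0$. By Theorem 1, adding a large constant, independent of $n$, to its load removes the extra solutions on all these meshes at once.

**Remark 5.** Theorem 2 does not cover loads that change sign, and I do not know whether the quadratic dependence of (6) on $\beta_2$ is optimal. The constant in (6) is not optimized. Theorem 1 applies to the operators used in the experiments of [1] under large constant loads, but it does not reach the load $f=10$ used there.
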